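\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\title{Four signs at a time:\\ A short analysis of the Kerdock sparsifying transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given any matrix $A\in\mathbb{R}^{n\times n}$, an algorithm of Fuchs, Gross, Krahmer, Kueng, and Mixon spends $O(n^3\log n)$ operations on preprocessing.
Then, for any unit vector $x$ with $Ax$ being $s$-sparse, it finds the entries of $Ax$ of magnitude at least $\epsilon$ in $O(sn+\epsilon^{-2}\|A\|_{2\to\infty}^2n\log n)$ operations with high probability.
The theorem behind this algorithm controls a median-of-means estimator sampled from an arbitrary projective $2$-design.
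We prove that theorem, with a smaller constant, from polarization, Chebyshev's inequality, and a union bound.
We also verify the Kerdock design directly by averaging products of four signs, which yields the full algorithmic guarantee without mutually unbiased bases or representation theory.
\end{abstract}

\section{Introduction}

Applying a dense $m\times n$ matrix to a vector ordinarily costs on the order of $mn$ operations, even when only a few entries of the result matter.
For the Fourier matrix, a sparse output can be found in sublinear time~\cite{HIKP}, but such methods depend on the structure of that matrix.
Fuchs, Gross, Krahmer, Kueng, and Mixon~\cite{FGKKM} showed that, after preprocessing, a sparse output can be exploited for every matrix.

Their argument has two parts.
The first is their main theorem~\cite[Theorem~5]{FGKKM}, which estimates $Ax$ in the maximum norm by sampling from any projective $2$-design.
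Its proof transfers two expectations to the sphere, rotates coordinates, evaluates spherical integrals of monomials, and applies the multiplicative Chernoff bound.
The second part supplies a design that allows fast preprocessing, following Calderbank, Cameron, Kantor, and Seidel~\cite{CCKS}.
It shows that certain binary matrices have nonsingular pairwise sums, and converts them into mutually unbiased bases through the Schr\"odinger representation of a Heisenberg group.
It then quotes a characterization of designs by their pairwise inner products.

Several earlier results are close to this method.
Alon, Matias, and Szegedy~\cite{AMS} estimate squared norms by combining four-wise independent signs with the median of means.
Polarization is a familiar way to turn such norm estimates into inner product estimates; see Sarl\'os~\cite{Sarlos}.
Kerdock codes~\cite{Kerdock} are known to have dual distance six, which gives the required independence, though this is usually deduced from their distance distribution~\cite[Chapter~15]{MS}.
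Victoir~\cite{Victoir} and Kuperberg~\cite{Kuperberg} obtain cubature rules by combining coordinate vectors with sign vectors from codes.

In another direction, Clarkson, Hazan, and Woodruff~\cite[Section~2.2]{CHW} estimate every entry of $Ax$ by sampling coordinates with probabilities $x_t^2$; see also Tang~\cite[Proposition~4.2]{Tang}.
Their estimator leads to the same running time with no design at all, as we explain in Section~\ref{sec.columns}.
However, its sampling distribution depends on $x$, so it does not prove the theorem of~\cite{FGKKM}, whose samples can be drawn before $x$ is seen.

In this paper, we shorten both parts of the argument in~\cite{FGKKM} while keeping the same estimator and the same design.
The results are theirs, up to small improvements, and the tools are standard.
Our contribution is the shorter route, including a direct proof of the independence of Kerdock signs for which we know no reference.

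\subsection{Our approach}

Fix $A\in\mathbb{R}^{m\times n}$ with $n\geq2$, and write $R:=\|A\|_{2\to\infty}$ for the largest Euclidean norm of a row of $A$.
A unit vector $x$ belongs to $\Sigma(A,s,\delta)$ if $Ax$ is within $\delta$ of an $s$-sparse vector in the maximum norm.
Equivalently, at most $s$ entries of $Ax$ exceed $\delta$ in magnitude.
The map $h_\epsilon$ replaces every entry of magnitude less than $\epsilon$ by zero.

\begin{problem}[\cite{FGKKM}]
\label{prob.main}
For $s\in[m]$ and $\epsilon>\delta\geq0$, build a data structure from $A$ that rapidly lists the nonzero entries of $h_\epsilon(Ax)$ on input $x\in\Sigma(A,s,\delta)$.
\end{problem}

Arithmetic operations, comparisons, memory accesses, and draws of a uniform index each have unit cost.
When counting operations we assume $R\geq\epsilon$, since otherwise the answer is always zero.

Algorithm~\ref{alg.fst} is the solution proposed in~\cite{FGKKM}.
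It estimates $Ax$ from samples of $Azz^\top x$, where $z$ is a random vector whose possible images $Az$ have been tabulated.
Our analysis consists of three observations.
\begin{itemize}
\item[(i)]
Each entry of $Azz^\top x$ is a difference of two squares, and the definition of a design gives the mean and variance of each square.
This replaces the computation on the sphere.
\item[(ii)]
A median of $K$ estimates fails only if at least half of them do, and there are at most $2^K$ choices for the failing set.
This folklore count replaces the Chernoff bound.
\item[(iii)]
In a field of odd degree over $\mathbb{F}_2$, the elements $r^2,rt,t^2$ are linearly independent whenever $r,t$ are.
As a result, Kerdock signs have the fourth moments of independent signs.
This replaces the rank computation, the Heisenberg group, the unbiased bases, and the characterization of designs.
\end{itemize}
The main theorem needs only (i) and (ii).

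\begin{algorithm}[t]
\SetAlgoLined
\KwData{$A\in\mathbb{R}^{m\times n}$, threshold $\epsilon$, integers $s,J,K$, queries $x\in\Sigma(A,s,\delta)$}
\KwResult{$h_\epsilon(Ax)$ for each query}
\medskip
\textit{Once}\\
Take the least power $d$ of $4$ with $d\geq n$, and the design $\{u_\ell\}_{\ell\in[L]}$ of Proposition~\ref{prop.design}\\
Store each $z_\ell$, the first $n$ coordinates of $\sqrt{d}\,u_\ell$, together with $Az_\ell$

\medskip
\textit{For each query $x$}\\
Form $JK$ samples $\langle x,z_\ell\rangle Az_\ell$, each with a fresh uniform index $\ell\in[L]$\\
Average them in $K$ batches of size $J$, and let $\hat\mu$ be the entrywise median\\
Select a set $S$ of $s$ indices at which $|\hat\mu_i|$ is largest\\
Evaluate $(Ax)_i$ for $i\in S$, and report those with $|(Ax)_i|\geq\epsilon$
\caption{The Kerdock sparsifying transform of~\cite{FGKKM}\label{alg.fst}}
\end{algorithm}

\subsection{Outline}

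Section~\ref{sec.main} contains the entire proof of the main theorem.
Section~\ref{sec.kerdock} verifies the Kerdock design and deduces the guarantee for Algorithm~\ref{alg.fst}.
Section~\ref{sec.columns} records the shortcut that is available when the samples may depend on $x$.

\section{Polarization and the median of means}
\label{sec.main}

Unit vectors $\{u_\ell\}_{\ell\in[L]}$ in $\mathbb{R}^d$ form a \textbf{projective $2$-design} if, for all $v\in\mathbb{R}^d$,
\begin{equation}
\label{eq.design}
\frac1L\sum_{\ell\in[L]}\langle v,u_\ell\rangle^2=\frac{\|v\|^2}{d},
\qquad
\frac1L\sum_{\ell\in[L]}\langle v,u_\ell\rangle^4=\frac{3\|v\|^4}{d(d+2)}.
\end{equation}
This is form (b) of the definition in~\cite[Section~2]{FGKKM}.
We both use and verify designs in this form, so we never need its equivalence with the other forms.

Suppose $d\geq n$, draw $\ell\in[L]$ uniformly, and let $z$ consist of the first $n$ coordinates of $\sqrt d\,u_\ell$.
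We say that $z$ is \textbf{sampled from the design}.
Padding $v$ with zeros in \eqref{eq.design} gives
\begin{equation}
\label{eq.moments}
\mathbb{E}\langle v,z\rangle^2=\|v\|^2,
\qquad
\mathbb{E}\langle v,z\rangle^4\leq3\|v\|^4
\qquad\text{for all }v\in\mathbb{R}^n.
\end{equation}

\begin{lemma}
\label{lem.variance}
If $z$ satisfies \eqref{eq.moments} and $a,x\in\mathbb{R}^n$, then $\langle a,z\rangle\langle x,z\rangle$ has mean $\langle a,x\rangle$ and variance at most $2\|a\|^2\|x\|^2$.
\end{lemma}

\begin{proof}
By homogeneity, assume $\|a\|=\|x\|=1$.
With $v_\pm:=(a\pm x)/2$, we have
\[
\langle a,z\rangle\langle x,z\rangle=\langle v_+,z\rangle^2-\langle v_-,z\rangle^2.
\]
By \eqref{eq.moments}, the square $\langle v,z\rangle^2$ has mean $\|v\|^2$ and standard deviation at most $\sqrt2\|v\|^2$.
The difference therefore has mean $\|v_+\|^2-\|v_-\|^2=\langle a,x\rangle$.
By the triangle inequality in $L^2$, its standard deviation is at most $\sqrt2(\|v_+\|^2+\|v_-\|^2)=\sqrt2$.
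\end{proof}

We can now prove the main theorem.
The statement in~\cite[Theorem~5]{FGKKM} is the case of a design, with the constant $8e\approx21.7$ replaced by the larger $4e^2\approx29.6$.
For an even number of values, any point between the two middle ones may serve as the median.

\begin{theorem}
\label{thm.main}
Let $z\in\mathbb{R}^n$ be sampled from any projective $2$-design in dimension $d\geq n$, or more generally, let $z$ satisfy \eqref{eq.moments}.
Take $A\in\mathbb{R}^{m\times n}$, a unit vector $x\in\mathbb{R}^n$, numbers $\gamma,\eta>0$, and positive integers
\[
J\geq\frac{8e\|A\|_{2\to\infty}^2}{\gamma^2},
\qquad
K\geq2\log\Big(\frac m\eta\Big).
\]
Split $JK$ independent copies of $y:=Azz^\top x$ into $K$ batches of size $J$, and let $\hat\mu$ be the entrywise median of the batch averages.
Then
\[
\mathbb{P}\{\|\hat\mu-Ax\|_\infty<\gamma\}\geq1-\eta.
\]
\end{theorem}

\begin{proof}
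Fix $i\in[m]$.
Lemma~\ref{lem.variance}, applied to the $i$th row of $A$, gives
\begin{equation}
\label{eq.entry}
\mathbb{E}y_i=(Ax)_i,
\qquad
\operatorname{Var}(y_i)\leq2R^2.
\end{equation}
Call a batch \textit{bad} if the $i$th entry of its average differs from $(Ax)_i$ by at least $\gamma$.
By Chebyshev's inequality, each batch is bad with probability at most $2R^2/(J\gamma^2)\leq1/(4e)$.
An interval that contains more than half of a list also contains its median.
Hence $|\hat\mu_i-(Ax)_i|\geq\gamma$ forces some set of at least $K/2$ batches to be entirely bad.
There are at most $2^K$ such sets, and the batches are independent, so
\[
\mathbb{P}\{|\hat\mu_i-(Ax)_i|\geq\gamma\}
\leq2^K(4e)^{-K/2}
=e^{-K/2}
\leq\frac\eta m.
\]
Summing over $i\in[m]$ completes the proof.
\end{proof}

\section{Fast preprocessing with Kerdock signs}
\label{sec.kerdock}

Let $k\geq2$ be even, and put $d:=2^k$, $F:=\mathbb{F}_{2^{k-1}}$, and $V:=F\times\mathbb{F}_2$.
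We identify $V$ with $\mathbb{F}_2^k$ through a basis $f_1,\ldots,f_k$, and we index the coordinates of $\mathbb{R}^d$ by $V$.
Let $\Lambda$ be the set of all $d/2$ linear maps $\lambda\colon F\to\mathbb{F}_2$.
For $\lambda\in\Lambda$, define $B_\lambda\colon V\times V\to\mathbb{F}_2$ by
\begin{equation}
\label{eq.form}
B_\lambda\big((r,\alpha),(t,\beta)\big)
:=\lambda(rt)+\lambda(r^2)\lambda(t^2)+\alpha\lambda(t^2)+\beta\lambda(r^2).
\end{equation}
This form is symmetric, and it is bilinear because squaring is additive in $F$.
On the diagonal it equals $\lambda(r^2)+\lambda(r^2)^2=0$.
Consequently, $Q_\lambda(p):=\sum_{i<j}B_\lambda(f_i,f_j)p_ip_j$ satisfies
\begin{equation}
\label{eq.quadratic}
Q_\lambda(p+q)=Q_\lambda(p)+Q_\lambda(q)+B_\lambda(p,q).
\end{equation}
The \textbf{Kerdock sign vectors} $\xi_{\lambda,w}\in\mathbb{R}^d$ are given by
\[
\xi_{\lambda,w}(p):=(-1)^{Q_\lambda(p)+w^\top p},
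\qquad
(\lambda,w)\in\Lambda\times V.
\]
After normalization, these are exactly the vectors used in~\cite{FGKKM}.
(Indeed, each $\lambda$ has the form $r\mapsto\operatorname{tr}(\sigma^2r)$ for a unique $\sigma\in F$.
Then $\lambda(r^2)=\operatorname{tr}(\sigma r)$, and the matrix of $B_\lambda$ is the matrix $M_\sigma$ of~\cite[Proposition~7]{FGKKM}.
Our proofs do not use this identification.)

We need a single property of these vectors, which we prove at the end of the section.

\begin{lemma}
\label{lem.signs}
For uniformly random $(\lambda,w)\in\Lambda\times V$, the product of the entries of $\xi_{\lambda,w}$ at any two or any four distinct points of $V$ has mean zero.
\end{lemma}

As in~\cite{Victoir,Kuperberg}, adding the coordinate vectors $e_p$ makes the fourth moment rotation invariant.

\begin{proposition}
\label{prop.design}
The $d^2/2$ vectors $d^{-1/2}\xi_{\lambda,w}$ and the $d$ vectors $e_p$ together form a projective $2$-design of size $L=d(d+2)/2$.
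\end{proposition}

\begin{proof}
Let $\xi:=\xi_{\lambda,w}$ with $(\lambda,w)$ uniform.
Expand $\langle v,\xi\rangle^2$ and $\langle v,\xi\rangle^4$, and cancel repeated signs using $\xi(p)^2=1$.
By Lemma~\ref{lem.signs}, only terms whose indices pair off contribute to the mean, so
\[
\mathbb{E}\langle v,\xi\rangle^2=\|v\|^2,
\qquad
\mathbb{E}\langle v,\xi\rangle^4=\sum_pv_p^4+3\sum_{p\neq q}v_p^2v_q^2=3\|v\|^4-2\sum_pv_p^4.
\]
Summing over all $L$ unit vectors gives
\[
\sum_\ell\langle v,u_\ell\rangle^2=\Big(\frac d2+1\Big)\|v\|^2,
\qquad
\sum_\ell\langle v,u_\ell\rangle^4=\frac12\,\mathbb{E}\langle v,\xi\rangle^4+\sum_pv_p^4=\frac32\|v\|^4.
\]
Division by $L$ yields \eqref{eq.design}.
\end{proof}

The algorithmic guarantee follows.
The bounds in the abstract are the case $m=n$, $\delta=0$, and $\eta=n^{-c}$ for a constant $c>0$.

\begin{theorem}
\label{thm.algorithm}
Let $\eta\in(0,1)$, put $\gamma:=(\epsilon-\delta)/2$, and take the least $J$ and $K$ allowed by Theorem~\ref{thm.main}.
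Algorithm~\ref{alg.fst} preprocesses $A$ deterministically in $O(mn^2\log n)$ operations.
For each $x\in\Sigma(A,s,\delta)$, it returns $h_\epsilon(Ax)$ with probability at least $1-\eta$, using
\[
O\Big(sn+(m+n)\frac{R^2}{(\epsilon-\delta)^2}\log\frac{2m}{\eta}\Big)
\]
operations.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop.design} and Theorem~\ref{thm.main}, we have $\|\hat\mu-Ax\|_\infty<\gamma$ with probability at least $1-\eta$.
On this event,
\[
|(Ax)_i|\geq\epsilon
\quad\Longrightarrow\quad
|\hat\mu_i|>\frac{\epsilon+\delta}{2}
\quad\Longrightarrow\quad
|(Ax)_i|>\delta.
\]
At most $s$ indices satisfy the last condition.
Thus $S$ contains every index that satisfies the middle one, and the output is correct.

In a query, the samples and their averages cost $O(JK(m+n))$.
An element of any prescribed rank in a list can be found in linear time~\cite{BFPRT}, so the medians and $S$ cost $O(mK)$.
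The final inner products cost $O(sn)$.

For the preprocessing, note that $d<4n$.
Trial division finds an irreducible polynomial defining $F$ in $O(d^{3/2}k^2)$ operations.
For each $\lambda$, the coefficients $B_\lambda(f_i,f_j)$ cost $k^{O(1)}$, and the rule $Q_\lambda(p+f_j)=Q_\lambda(p)+B_\lambda(p,f_j)$ then tabulates $Q_\lambda$ in $O(dk)$ operations.
These tables serve to store the sign vectors: any $\xi_{\lambda,w}$ can be written out in $O(d)$ operations, since $w^\top(p+f_j)=w^\top p+w_j$.
For each zero-padded row $a$ of $A$, the list $(\langle a,\xi_{\lambda,w}\rangle)_{w\in V}$ is the Walsh--Hadamard transform of $(a_p(-1)^{Q_\lambda(p)})_{p\in V}$, which costs $O(dk)$.
There are $md/2$ such transforms.
The coordinate vectors contribute only rescaled columns of $A$ and zero vectors.
The total is $O(md^2k)=O(mn^2\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.signs}]
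Averaging over $w$ gives zero unless the points sum to zero, and two distinct points never do.
Four distinct points with sum zero have the form $b$, $b+p$, $b+q$, $b+p+q$ with $p,q$ linearly independent.
The terms involving $w$ then cancel, and by \eqref{eq.quadratic}, the exponent of $-1$ in the product is
\begin{align*}
&\big(Q_\lambda(b)+Q_\lambda(b+p)\big)+\big(Q_\lambda(b+q)+Q_\lambda(b+q+p)\big)\\
&\qquad=B_\lambda(b,p)+B_\lambda(b+q,p)
=B_\lambda(p,q).
\end{align*}
We must show that this is a fair bit.
Write $p=(r,\alpha)$ and $q=(t,\beta)$, and note that the values of $\lambda$ at linearly independent elements of $F$ are independent fair bits.

Suppose $r,t$ are linearly dependent.
Then one of $p$, $q$, $p+q$ equals $(0,1)$.
Any two of these three vectors describe the same four points, so we may assume $q=(0,1)$.
Then $r\neq0$, and $B_\lambda(p,q)=\lambda(r^2)$ is fair.

Otherwise $t/r\notin\mathbb{F}_2$.
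The degree of $t/r$ over $\mathbb{F}_2$ divides the odd number $k-1$, so it is at least $3$.
Hence $1,t/r,(t/r)^2$ are linearly independent, and so are $r^2,rt,t^2$.
The term $\lambda(rt)$ in \eqref{eq.form} is therefore a fair bit independent of the remaining terms, which makes the sum fair.
\end{proof}

\section{Sampling without a design}
\label{sec.columns}

The proof of Theorem~\ref{thm.main} uses nothing about $y$ beyond \eqref{eq.entry}.
A reader who wants only a solution to Problem~\ref{prob.main} can therefore replace the design by the sampler of Clarkson, Hazan, and Woodruff~\cite{CHW}.
We round its probabilities so that uniform indices suffice.

\begin{proposition}
After $O(mn)$ operations of preprocessing, one can compute $h_\epsilon(Ax)$ for any $x\in\Sigma(A,s,\delta)$, with failure probability at most $\eta\in(0,1)$, in $O(sn+mR^2(\epsilon-\delta)^{-2}\log(2m/\eta))$ operations.
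\end{proposition}

\begin{proof}
The preprocessing computes $R$.
Given $x$, list each $t\in[n]$ exactly $c_t:=\lceil nx_t^2\rceil$ times.
The list has length $C\leq2n$ and takes $O(n)$ operations to build.
Draw $t$ uniformly from it, and put $y:=(Cx_t/c_t)Ae_t$.
Then
\[
\mathbb{E}y=\sum_{t:\,x_t\neq0}x_tAe_t=Ax,
\qquad
\mathbb{E}y_i^2=\sum_{t:\,x_t\neq0}\frac{Cx_t^2}{c_t}A_{it}^2\leq2R^2.
\]
Thus \eqref{eq.entry} holds, and so does the conclusion of Theorem~\ref{thm.main}.
The first two paragraphs of the proof of Theorem~\ref{thm.algorithm} now apply, with each sample costing $O(m)$.
\end{proof}

This variant stores only $A$ and $R$.
The design offers something different in exchange for its larger table: the estimate $\hat\mu$ depends on $x$ only through $JK$ linear measurements that can be chosen in advance.

\end{document}
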